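# The sharp threshold for perfect clustering of high-dimension, low-sample size Gaussian data by Ward's method with distance vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the separation at which Ward's method starts to return the true partition of high-dimension, low-sample size Gaussian data, as the sample size $N$ grows. We assume a fixed number of clusters with comparable sizes and separations, and a common covariance matrix whose effective rank is much larger than $N$. For both Euclidean distances and the inner product version of Terada's distance vector clustering, the probability of perfect clustering jumps from zero to one when an explicit separation index crosses $(4-2\sqrt2)\sqrt{\log N}$. For two equal clusters with identity covariance in dimension $p$, the critical squared distance between the means is about $1.17\sqrt{p\log N}$ for Euclidean distances and $2.16\sqrt p\,(\log N/N)^{1/4}$ for distance vectors. For identity covariance and $p\le N^2$, we also find the threshold for higher powers of the inner product matrix.

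## 1. Introduction

In high-dimension, low-sample size (HDLSS) data, pairwise distances concentrate around a few values (Hall et al., 2005). Terada (2013) used this fact to construct distance vector clustering. Each object is represented by its row of the distance or inner product matrix, and a standard algorithm, such as that of Ward (1963), is applied to these rows. Terada proved label consistency when the sample size $N$ is fixed and the squared distance $\delta^2$ between the means is of the order of the dimension $p$. For a closely related dissimilarity, Sarkar and Ghosh (2020) weakened the requirement to $\delta^2\gg\sqrt p$, again with $N$ fixed.

These results do not measure how much distance vectors gain. With equal variances and fixed $N$, the ordinary Ward method is consistent under the same conditions. Yet in Terada's simulations with equal variances, the inner product version is much more accurate. Explaining such a difference requires necessary as well as sufficient conditions, with $N$ growing.

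Asymptotic conditions for Ward's and other linkages in high dimensions are given by Borysov et al. (2014), Kimes et al. (2017) and Egashira et al. (2024). Großwendt et al. (2019) and Zhao et al. (2020) prove that Ward's method recovers well-separated clusters. Even et al. (2024) show that single linkage succeeds when $\delta^2$ exceeds a large multiple of $\log N+\sqrt{p\log N}$. Sharp constants are known for the best possible procedure (Chen and Yang, 2021; Ndaoud, 2022). We know of no published sharp threshold for perfect clustering by Ward's method, with or without distance vectors.

We obtain these thresholds for Gaussian clusters with a common covariance matrix, under conditions (a)–(c) below. They show that distance vectors reduce the required squared separation by a factor of order $(N\log N)^{1/4}$. They also show that Ward's method stays perfect well after the within-cluster and between-cluster dissimilarities begin to overlap. The usual proofs of label consistency rely on the absence of this overlap, so we instead follow the dendrogram as it grows.

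Section 2 gives the model and a refinement of the geometric representation. Section 3 states and proves the threshold. Section 4 discusses what remains open.

## 2. Preliminaries and geometric representation of HDLSS data

Let $\mathcal C_1,\dots,\mathcal C_K$ be the true partition of $\{1,\dots,N\}$, where $K\ge2$ is fixed and $n_k=|\mathcal C_k|$. We observe
$$X_i=\mu_k+Z_i\quad(i\in\mathcal C_k),\qquad Z_1,\dots,Z_N\ \text{i.i.d. }N_p(0,\Sigma).$$
Limits are taken as $N\to\infty$, and $p,\mu_k,\Sigma$ may depend on $N$. Put $\tau^2=\operatorname{tr}\Sigma^2$ and $\delta=\min_{k\ne l}\|\mu_k-\mu_l\|>0$. For matrices, $\|\cdot\|$ is the operator norm. We assume:

- (a) $\min_k n_k/N$ is bounded away from zero;
- (b) $\tau^2/(N\|\Sigma\|^2)\to\infty$;
- (c) $\max_{k,l}\|\mu_k-\mu_l\|=O(\delta)$.

For $\Sigma=I_p$, condition (b) says that $p/N\to\infty$.

Let $X,Z,M$ be the $N\times p$ matrices with rows $X_i$, $Z_i$ and $\mu_k-\bar\mu$ (for $i\in\mathcal C_k$), where $\bar\mu=\sum_k n_k\mu_k/N$. Let $J=I-\mathbf 1\mathbf 1^T/N$, and let $S=JXX^TJ=(s_{ij})$ be the centered inner product matrix. We consider three dissimilarities, each with a degree $r$.

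- **(E)** Euclidean distance, $r=1$: $d_{ij}=\|X_i-X_j\|$.
- **(DV)** Terada's distance vector dissimilarity, $r=2$: $d_{ij}^2=\sum_{t\ne i,j}(s_{it}-s_{jt})^2$.
- **(P)** Higher powers, $r=2m$ with $m\ge2$ fixed: $d_{ij}=\|(S-\theta J)^m(e_i-e_j)\|$, where $\theta=\operatorname{tr}S/(N-1)$.

The last is analogous to the diffusion distance of Coifman and Lafon (2006). In case (P) only, we also assume:

- (d) $\Sigma=I_p$ and $p\le N^2$.

We have $(e_i-e_j)^TS^q(e_i-e_j)=(X_i-X_j)^T(X^TJX)^{q-1}(X_i-X_j)$ for $q\ge1$. Hence, in all three cases,
$$d_{ij}\text{ is a function of }X_i,\ X_j,\ \bar X\text{ and }X^TX.\tag{1}$$

For a set $A$ of objects, let $\mathrm{SS}(A)=|A|^{-1}\sum_{i<j\in A}d_{ij}^2$. Ward's method starts from singletons. It repeatedly merges the two groups with the smallest cost $\mathrm{SS}(A\cup B)-\mathrm{SS}(A)-\mathrm{SS}(B)$, breaking ties by a fixed order on pairs of sets. Successive merge costs are nondecreasing, by the formula of Lance and Williams (1967). An increasing affine transformation of the $d_{ij}^2$ $(i\ne j)$ does not change the merges. We call the clustering *perfect* if the partition into $K$ groups is the true one.

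Let $v_r$ be the standard deviation of the $r$-th power of a standard semicircular variable. Thus $v_1=v_2=1$ and $v_{2m}^2=\mathrm{Cat}_{2m}-\mathrm{Cat}_m^2$, where $\mathrm{Cat}_j$ is the $j$-th Catalan number. Define
$$H=\frac{ZZ^T-(\operatorname{tr}\Sigma)I}{\tau\sqrt N},\qquad P=\frac{MM^T}{\tau\sqrt N},\qquad Y=\frac{\sqrt N}{v_r}\Big(H^r-\frac{\mathbb E\operatorname{tr}H^r}{N}I\Big).$$
The *separation indices* are
$$\Delta_{kl}=\frac{\sqrt N}{v_r}(e_i-e_j)^TP^r(e_i-e_j)\quad(i\in\mathcal C_k,\ j\in\mathcal C_l),\qquad \Delta=\min_{k\ne l}\Delta_{kl}.$$
In cases (E) and (DV), respectively,
$$\Delta_{kl}=\frac{\|\mu_k-\mu_l\|^2}{\tau},\qquad \Delta_{kl}=\frac{1}{\tau^2\sqrt N}\sum_{q=1}^Kn_q\langle\mu_k-\mu_l,\mu_q-\bar\mu\rangle^2 .$$

We write *whp* for "with probability tending to one". A probability is *negligible* if it is $O(N^{-c})$ for every $c$. Constants $c,C$ may change from line to line. Besides Slepian's inequality and the Gaussian Poincaré inequality, we use two standard facts.

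- **(F1)** For a standard Gaussian vector $g$ and symmetric $F$, we have $\mathbb P(g^TFg-\operatorname{tr}F>2\sqrt{y\operatorname{tr}F^2}+2y\|F\|)\le e^{-y}$. This is the bound of Laurent and Massart (2000), whose proof allows eigenvalues of either sign.
- **(F2)** An $\ell$-Lipschitz function of a uniform point on the unit sphere of $\mathbb R^N$, or of a Haar matrix in $SO(N)$ with the Frobenius metric, is sub-Gaussian about its mean with scale $C\ell/\sqrt N$ (Meckes, 2019, Chapter 5).

Replacing $Z$ by $OZ$, with $O$ orthogonal, preserves its law and replaces $H,Y$ by $OHO^T,OYO^T$. Hence the eigenvectors of these matrices can be taken Haar distributed and independent of the eigenvalues.

**Proposition 1.** *The following hold whp.*

i) *$\|H\|\le C$, $\|Z\Sigma Z^T-\tau^2I\|=o(\tau^2)$, and*
$$\|Y\|\le C\sqrt N,\qquad \operatorname{tr}Y=o(N),\qquad \operatorname{tr}Y^2=(1+o(1))N^2.\tag{2}$$

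ii) *There are deterministic $c_0=c_0(N)$ and $c_1=c_1(N)>0$ such that, uniformly over distinct $i\in\mathcal C_k$ and $j\in\mathcal C_l$, with $k=l$ allowed,*
$$c_1d_{ij}^2=c_0+Y_{ii}+Y_{jj}-2Y_{ij}+\Delta_{kl}+o(1+\Delta).$$

*Proof.* i) For a unit vector $x$, we have $Z^Tx\sim N_p(0,\Sigma)$. Apply (F1) with $y=CN$ on a net of the unit sphere, and use (b) and $\operatorname{tr}\Sigma^4\le\tau^2\|\Sigma\|^2$. This gives the norm bounds. Taking larger $y$ shows that every fixed moment of $\|H\|$ and of $\|Z\Sigma Z^T\|/\tau^2$ is bounded.

By the Poincaré inequality,
$$\operatorname{Var}(\operatorname{tr}H^j)\le\frac{4j^2}{\tau^2N}\,\mathbb E\operatorname{tr}(H^{2j-2}Z\Sigma Z^T)=O(1).$$
Thus $\operatorname{tr}Y=O_{\mathbb P}(\sqrt N)$.

It remains to show that $N^{-1}\operatorname{tr}H^j$ tends to the semicircular moment for $j=r,2r$. Under (d), this follows from the semicircle law of Bai and Yin (1988) and the norm bound. For general $\Sigma$ we need only $j=1,2,4$. The first two cases follow from $\mathbb E\operatorname{tr}H=0$ and $\mathbb E\operatorname{tr}H^2=N+1$.

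For $j=4$, let $h$ be the off-diagonal part of the first column of $H$, and let $H'$ be the complementary principal block. Given $Z_2,\dots,Z_N$, the vector $h$ is centered Gaussian with covariance $(I+o(1))/N$. Therefore
$$(H^4)_{11}=(H_{11}^2+\|h\|^2)^2+\|H_{11}h+H'h\|^2\to2$$
in probability. On $\{\|H\|\le C\}$, the diagonal entries of $H^4$ are bounded and exchangeable. Their average therefore also tends to $2$.

ii) Put $\lambda=\sqrt N\delta^2/\tau$, $L=\log N$ and $e=e_i-e_j$. For $k\ne l$, the vector $\bar e=\mathbf 1_{\mathcal C_k}/n_k-\mathbf 1_{\mathcal C_l}/n_l$ satisfies $P\bar e=Pe$, $\|\bar e\|^2\asymp1/N$ and $\bar e^TP\bar e\asymp\lambda/N$. Since $\|P\|=O(\lambda)$, Jensen's inequality gives
$$\Delta_{kl}\asymp\lambda^r/\sqrt N.\tag{3}$$

Let $Q=(S-\theta J)/(\tau\sqrt N)$, where in cases (E) and (DV) we take $\theta=\operatorname{tr}\Sigma$. Then
$$Q=H-\gamma I+P+E,\qquad \gamma=\frac{\theta-\operatorname{tr}\Sigma}{\tau\sqrt N}.$$
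Here $\gamma=0$ in the first two cases. In case (P), taking traces gives $|\gamma|\le L(1+\lambda)/N$ whp.

Both $P$ and $E$ are sums of boundedly many multiples of matrices $xy^T$. Each of $x,y$ is a normalized cluster indicator, its image under $H$, or a normalized vector $Z(\mu_k-\bar\mu)$. The coefficients are $O(\lambda)$ in $P$. They are $O(\sqrt{1+\lambda}+|\gamma|)$ in $E$, because whp
$$\|Z(\mu_k-\bar\mu)\|^2/\tau^2\le CN\delta^2\|\Sigma\|/\tau^2=o(\lambda).\tag{4}$$
For each such $x$ and $0\le q\le r$, whp $\|H^qx\|_\infty\le C\sqrt{L/N}$. For the first two kinds of vector this follows from (F2). For the last kind it holds because $H^qZ(\mu_k-\bar\mu)$ has a rotation-invariant law.

Expand $e^TQ^re$. Apart from $e^TH^re$ and $e^TP^re$, a term containing $P$ or $E$ has absolute value at most
$$C(L/N)(1+\lambda)^{r-1}(\sqrt{1+\lambda}+|\gamma|).$$
A term containing neither is at most $C|\gamma|(1+|\gamma|)^{r-1}$. After multiplication by $\sqrt N$, both bounds are $o(1+\lambda^r/\sqrt N)$, as one sees by separating $\lambda\le L^3$ from $\lambda>L^3$.

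In cases (E) and (P), $e^TQ^re$ is a deterministic increasing affine function of $d_{ij}^2$. In case (DV),
$$d_{ij}^2/(\tau^2N)=e^TQ^2e-(Qe)_i^2-(Qe)_j^2 .$$
The entries of $Q$ are $O(\sqrt{L/N}+(1+\lambda)L/N)$, so the last two terms are absorbed in the error. ∎

## 3. Distance vector clustering with Ward's method

### 3.1 Main result and main idea

**Theorem 1.** *Assume (a)–(c). Apply Ward's method to (E) or (DV), or to (P) under the additional condition (d).*

a) *If $\liminf\Delta/\sqrt{\log N}>4-2\sqrt2$, the probability of perfect clustering tends to one.*

b) *If $\limsup\Delta/\sqrt{\log N}<4-2\sqrt2$, it tends to zero.*

**Example 1.** Take two clusters of equal size and $\Sigma=I_p$. The critical separation is
$$\delta^2=4\sqrt{p/N}\,\Big\{(1-2^{-1/2})\,v_r\sqrt{N\log N}\Big\}^{1/r}.$$
This equals $(4-2\sqrt2)\sqrt{p\log N}$ for Euclidean distances and $4(1-2^{-1/2})^{1/2}\sqrt p\,(\log N/N)^{1/4}$ for distance vectors. When $p\gg N\log N$, the threshold for the best procedure is $4\sqrt{2p\log N/N}$ (Ndaoud, 2022). Up to logarithms, distance vectors remove half of the exponent in the gap $N^{1/2}$ between Ward's method and the optimum. Under (d), the $m$-th power leaves a gap $N^{1/(4m)}$.

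The constant has a simple explanation. Measure costs in units of $w=\sqrt{2\log N}$. A typical object has about $N$ possible partners in its own cluster, so it stays single until the merge height reaches $-1$. There are about $N^2$ pairs across two clusters, and the best pair of typical objects has cost $\Delta/(2w)-\sqrt2$. Equating the two values gives the threshold.

The work lies in excluding every other wrong merge. Some objects have unusually small norms, and some groups survive much longer than others of their size. We control all of them through one quantity, the *margin* of a group, which is additive under merges.

### 3.2 Theoretical properties

For a nonempty set $A$, write $u_A=|A|^{-1/2}\mathbf 1_A$. The sizes of $A$ and $B$ are denoted by $a$ and $b$.

#### 3.2.1 Large entries of the noise matrix

**Lemma 1.** *Condition on a spectrum of $Y$ satisfying (2).*

i) *Whp, $|u_A^TYu_B|\le Cw\sqrt{a+b}$ for all nonempty $A,B$.*

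ii) *Whp, $\sum_{t\in\mathcal C_l}Y_{it}Y_{jt}=n_l\mathbf 1\{i=j\}+o(N)$ uniformly in $i,j,l$.*

iii) *If $F$ is deterministic, symmetric and of bounded rank, with $\operatorname{tr}F^2=1/2$, then $\mathbb P(\operatorname{tr}FY\ge xw)\le N^{-x^2+o(1)}$ for fixed $x>0$.*

*Proof.* By (F2), $u_A^TYu_B$ is sub-Gaussian with bounded scale and mean $o(1)$. There are at most $N^{a+b}$ pairs of given sizes, which gives i).

The sum in ii) has sub-Gaussian scale $O(\sqrt N)$. For $i\ne j$ its mean is zero, by sign symmetry. For $i=j$ its mean is $n_l+o(N)$, by exchangeability and (2).

For iii), let $\Lambda$ be the diagonal matrix of eigenvalues, and restrict $F$ to its range, of dimension $q$. The compression of $Y$ to this range is distributed as $(G^TG)^{-1/2}G^T\Lambda G(G^TG)^{-1/2}$, where $G$ is an $N\times q$ standard Gaussian matrix. Outside a negligible event, this differs by $o(1)$ from $G^T\Lambda G/N$. Now apply (F1) to $\Lambda\otimes F/N$. This matrix has trace $o(1)$, squared Frobenius norm $1/2+o(1)$ and norm $O(N^{-1/2})$. ∎

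Call vectors $h_i$ in a space of dimension $q\asymp N$ *nearly orthogonal* if $\langle h_i,h_j\rangle=q\mathbf 1\{i=j\}+o(N)$ uniformly.

**Lemma 2.** *Take $N^{\beta+o(1)}$ nearly orthogonal vectors, a uniform unit vector $\zeta$, and a fixed $x>0$. If $x^2<\beta$, then $\max_i\langle h_i,\zeta\rangle>xw$ outside a negligible event. If $x^2>\beta$, this inequality has probability at least $N^{\beta-x^2-o(1)}$.*

*Proof.* Write $\zeta=g/\|g\|$ with $g$ standard Gaussian. Outside a negligible event, $\|g\|^2=(1+o(1))q$. The standard normal variables $\langle h_i,g\rangle/\|h_i\|$ have correlations at most some $\rho=o(1)$. By Slepian's inequality, their maximum stochastically dominates $\sqrt\rho\,G_0+\sqrt{1-\rho}\max_iG_i$, with independent standard normal $G_i$.

For fixed $\eta>0$, the event $|\sqrt\rho\,G_0|>\eta w$ is negligible. Both claims now follow from $\mathbb P(G_1>yw)=N^{-y^2+o(1)}$. ∎

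**Lemma 3.** *The following hold whp, for fixed values of the parameters.*

i) *Let $0<x^2<\beta<1$ with $x>0$. Every family of $2\lceil N^\beta\rceil$ disjoint sets of size $a$ contains two sets with $u_A^TYu_B>xw$.*

ii) *Let $1<x<\sqrt2$, $\eta>0$ and $k\ne l$. At least $N^{2-x^2-\eta}$ pairs $(i,j)\in\mathcal C_k\times\mathcal C_l$ have $Y_{ij}>xw$.*

*Proof.* Fix $2n$ disjoint sets of size $a$, with $n\le N/\log^2N$, and let $u_1,\dots,u_{2n}$ be their normalized indicators. First reveal $u_i^TYu_j$ and $u_i^TY^2u_j$ for $i,j\le n$. Then reveal the columns $(u_i^TYu_{n+j})_{i\le n}$ for $j=1,\dots,n$, in order.

Before column $j$, let $h_i$ be the projection of $Yu_i$ on the orthogonal complement of $u_1,\dots,u_{n+j-1}$. The Gram matrix of the $h_i$ is determined by the revealed quantities. Rotations of this complement preserve those quantities and the law of $Y$. So the next column is conditionally distributed as $(\langle h_i,\zeta\rangle)_i$. On the event of Lemma 1 i)–ii), the $h_i$ are nearly orthogonal at every step and for every family, since $nw^2=o(N)$.

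For i), take $n=\lceil N^\beta\rceil$. By Lemma 2, the probability that near orthogonality always holds and that no column has an entry above $xw$ is at most $N^{-3an}$. There are at most $N^{2an}$ families, so a union bound applies.

For ii), take $n=\lfloor N/\log^2N\rfloor$ singletons from each of the two clusters. While near orthogonality holds, each column has an entry above $xw$ with conditional probability at least $N^{1-x^2-o(1)}$. Comparison with a binomial variable finishes the proof. ∎

#### 3.2.2 The dendrogram inside one cluster

Put $\kappa_{kl}=\Delta_{kl}/w$ and $\kappa=\Delta/w$. In these units the threshold is
$$\kappa_*=2\sqrt2-2=0.8284\ldots$$
Define a symmetric matrix $T$ by $T_{ii}=Y_{ii}/w$ and, for distinct $i\in\mathcal C_k$ and $j\in\mathcal C_l$, by the exact identity
$$c_1d_{ij}^2=c_0+w(T_{ii}+T_{jj}-2T_{ij}+\kappa_{kl}).$$
By Proposition 1, whp $T_{ij}=Y_{ij}/w+o(1+\kappa)$ uniformly.

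Let $g_A=u_A^TTu_A$ and $W_{AB}=u_A^TTu_B$. After an affine change of scale, the cost of merging disjoint sets $A\subset\mathcal C_k$ and $B\subset\mathcal C_l$ is
$$t(A,B)=\frac{bg_A+ag_B-2\sqrt{ab}\,W_{AB}+ab\,\kappa_{kl}}{a+b}.\tag{5}$$
We call this cost the *height* of the merge.

In Lemmas 4–8 we assume that $\kappa$ is bounded. Lemma 1 then gives, whp,
$$|g_A|\le C\sqrt a+o(a),\qquad |T_{ij}|\le\sqrt2+o(1)\qquad\text{for all }A,i,j.\tag{6}$$
In particular, every merge has height above $-3$.

Run Ward's method on each $\mathcal C_k$ separately, still using the dissimilarities computed from all $N$ objects. The groups that occur, including singletons, are called *nodes*. A node is *alive* on the closed interval from the height at which it is formed (its birth) to the height at which it is merged (its death). Singletons are born at $-\infty$. Let $\mathcal P_k(t)$ be the partition of $\mathcal C_k$ after all merges of height less than $t$.

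The *margin* of $A$ at height $t$ is
$$\omega_A(t)=g_A-t.$$
Distinct $A,B\in\mathcal P_k(t)$ have $t(A,B)\ge t$, that is,
$$b\,\omega_A(t)+a\,\omega_B(t)\ge2\sqrt{ab}\,W_{AB}.\tag{7}$$
Equality holds at the height at which two nodes merge. Within a cluster, $g_{A\cup B}=g_A+g_B-t(A,B)$. Hence at the height of a merge,
$$\omega_{A\cup B}=\omega_A+\omega_B.\tag{8}$$

Fix a horizon $t_*\ge2$, and consider only nodes born by $t_*$. The *final margin* $\omega_A^*$ is the margin at the death of $A$ or at $t_*$, whichever comes first.

**Lemma 4.** *Fix $a_1$, $x\ge0$ and $\eta>0$. Whp, at most $N^{x^2+\eta}$ nodes of size at most $a_1$ have $\omega_A^*\le x$.*

*Proof.* There are fewer than $2N$ nodes, so we may assume $x<1$. Take a finite grid of mesh $\varepsilon$ in $[-4,t_*]$. For a node $A$ as in the statement, let $t$ be the last grid point not exceeding the height at which $\omega_A^*$ is measured.

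The node $A$ is a union of groups of $\mathcal P_k(t)$. By (8), their margins at $t$ sum to at most $x'=x+a_1\varepsilon$. Since $x'>0$, one of them has margin at most $x'$.

By (7), two such groups of equal size have $W\le x'$. So for each size and grid point, Lemma 3 i) bounds their number by $N^{x^2+\eta/2}$, if $\varepsilon$ is small. Each lies in at most $a_1$ nodes of size at most $a_1$. ∎

The next lemma shows that Ward's method begins in rounds, forming pairs and then quadruples. For $t\le1$, define $j(t)$, $b(t)=2^{j(t)}$ and $\psi(t)=(j(t)-t)/b(t)$ by the following table.

| | $t\le-1$ | $-1<t\le0$ | $0<t\le1$ |
|---|---|---|---|
| $j(t)$ | $0$ | $1$ | $2$ |
| $b(t)$ | $1$ | $2$ | $4$ |
| $\psi(t)$ | $-t$ | $(1-t)/2$ | $(2-t)/4$ |

The function $\psi$ is continuous, with slope $-1/b(t)$.

**Lemma 5.** *Fix $t<1$ with $t\notin\{-1,0\}$. Whp, all but $o(N)$ objects of $\mathcal C_k$ lie in groups $B\in\mathcal P_k(t)$ with $|B|=b(t)$ and $g_B=j(t)+o(1)$.*

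*Proof.* Fix $a_1\ge8$ and then a small $\eta>0$. Constants in $O(\eta)$ may depend on $a_1$. Call a node *small* if its size is at most $a_1$, and *large* otherwise. Call a small node $A$ *exceptional* in any of three cases:

- $\omega_A^*<1-\eta$;
- $a=1$ and $|g_A|>\eta$;
- $a\ge2$ and the average of $W$ over the $a-1$ merges inside $A$ exceeds $1+\eta$.

Whp there are $o(N)$ exceptional nodes. The first two cases follow from Lemma 4 and Lemma 1 iii). For the third, fix a binary tree on $a$ objects. Let $F$ be the sum of $(u_Bu_{B'}^T+u_{B'}u_B^T)/(2\sqrt{a-1})$ over its merges $(B,B')$. The summands have disjoint supports, so $\operatorname{tr}F^2=1/2$. The tree therefore falls in the third case with probability at most $N^{-(a-1)(1+\eta)^2+o(1)}$, and there are $O(N^a)$ trees.

Call a small node *clean* if neither it nor any node inside it is exceptional. All but $o(N)$ small nodes are clean.

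Consider a merge of sizes $b,b'$ inside a clean node. By equality in (7), it has
$$W\ge(1-\eta)\frac{b+b'}{2\sqrt{bb'}}\ge1-\eta.$$
The average of these values is at most $1+\eta$, so each is $1+O(\eta)$. For small $\eta$ this forces $b=b'$. By induction, a clean node has size $2^j$ and $g=j+O(\eta)$. If $j\ge1$, it is born at height $j-2+O(\eta)$. If $j\le2$, it dies before $t_*$, because its final margin is at least $1-\eta$.

It remains to bound the number $N_0$ of clean nodes whose parent is large and born by $t_*$. At any height there are at most $N/a_1$ large groups. By (8), the total margin of the large groups at $t_*$ is at least
$$(1-\eta)N_0-o(N)-(t_*+3)N/a_1.$$
By (6), it is at most $CN/\sqrt{a_1}+o(N)$. Hence $N_0\le CN/\sqrt{a_1}+o(N)$, with $C$ independent of $a_1$.

All but $4N_0+o(N)$ objects thus pass through clean nodes of sizes $1,2,4,8$. Their merges occur at heights $-1,0,1$, up to $O(\eta)$. Let $\eta\to0$ and then $a_1\to\infty$. ∎

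Perfect clustering requires information about every node, including the exceptional ones. The next lemma shows that none of the smallest nodes can avoid the typical groups of its own cluster. The proof is a leave-out argument. It needs care because each object affects all distance vector dissimilarities, and even tiny changes can alter a dendrogram. We therefore resample in a way that leaves the relevant dissimilarities exactly unchanged.

**Lemma 6.** *Whp, for every $t\in[-3,1]$ and every node $A$ of size $a\le3$ alive at $t$,*
$$\frac{\omega_A(t)}a\ge\frac2{\sqrt{a\,b(t)}}-\psi(t)-o(1).$$

*Proof.* Fix $t<1$ outside $\{-1,0\}$, a number $\eta>0$, a set $A\subset\mathcal C_k$ with $a\le3$, and $l\ne k$. Put $\mathcal I=\mathcal C_k\setminus A$ and $\mathcal R=A\cup\mathcal C_l$. Let $\mathcal Q$ be the partition obtained by performing Ward's merges of height less than $t$ on $\mathcal I$. If $A\in\mathcal P_k(t)$, then $\mathcal Q=\mathcal P_k(t)\setminus\{A\}$.

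*Step 1: a shift.* We choose $\alpha\in\mathbb R^p$, depending only on the rows $Z_{\mathcal I}$, and put $\tilde Z=Z+\mathbf 1_A(\Sigma\alpha)^T$. The choice will ensure the following property:

$(*)$ The dissimilarities within $\mathcal I$ depend on the rows $\tilde Z_{\mathcal R}$ only through $\mathbf 1^T\tilde Z_{\mathcal R}$ and $\tilde Z_{\mathcal R}^T\tilde Z_{\mathcal R}$.

In case (E), take $\alpha=0$. In case (P), take $\alpha=\mu_k-\mu_l$. Then $X_i=\mu_l+\tilde Z_i$ throughout $\mathcal R$, and (1) gives $(*)$.

In case (DV), take
$$\alpha=Z_{\mathcal I}^T(Z_{\mathcal I}\Sigma Z_{\mathcal I}^T)^{-1}Z_{\mathcal I}(\mu_k-\mu_l).$$
Then $\langle Z_j,\Sigma\alpha\rangle=\langle Z_j,\mu_k-\mu_l\rangle$ for $j\in\mathcal I$. For $j,j'\in\mathcal I$ we have
$$d_{jj'}^2=\sum_{i\ne j,j'}\langle Z_j-Z_{j'},X_i-\bar X\rangle^2.$$
This expression is unchanged if $X_i$ is replaced by $\mu_l+\tilde Z_i$ throughout $\mathcal R$, which gives $(*)$.

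Let $\nu^2=\alpha^T\Sigma\alpha$. Since $\kappa$ is bounded, (3) gives $\lambda\le N^{1/(2r)+o(1)}$. In case (P), $\nu^2\le C\lambda\sqrt{p/N}\le N^{5/8+o(1)}$. In case (DV), Proposition 1 and (4) give $\nu^2\le2\|Z(\mu_k-\mu_l)\|^2/\tau^2=o(\lambda)$. So whp $\nu\le N^{2/5}$, simultaneously for all $A$.

Construct $\tilde Y$ from $\tilde Z$ as $Y$ is constructed from $Z$. We have $\|Z\Sigma\alpha\|\le2\tau\nu$ and $\|\Sigma\alpha\|^2\le\|\Sigma\|\nu^2$. Hence $\tilde Y-Y$ has bounded rank and norm $O(N^{2/5})$.

Rotating the rows $Z_{\mathcal I}$ among themselves leaves $\alpha$ unchanged. The column space of the row block $(\tilde Y-Y)_{\mathcal I}$ is therefore a subspace of $\mathbb R^{\mathcal I}$ of bounded dimension with a rotation-invariant law. Outside a negligible event, every coordinate vector has a projection of length at most $N^{-0.45}$ on it. A union bound over $A$ shows that, whp,
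$$\text{every row of }\tilde Y-Y\text{ indexed by }\mathcal I\text{ has norm }o(1).\tag{9}$$

*Step 2: a rotation.* Let $\varphi=\tilde Z_{\mathcal R}\alpha\in\mathbb R^{\mathcal R}$. Let $\Pi$ be the projection on the span of $\mathbf 1_{\mathcal R}$ and $\varphi$, and let $V$ be the orthogonal complement of this span in $\mathbb R^{\mathcal R}$.

If $\nu>0$, then given $Z_{\mathcal I}$ the vector $\varphi/\nu$ is a standard Gaussian vector plus $\nu\mathbf 1_A$. If $\nu=0$, then $\varphi=0$. Since $\nu\le N^{2/5}$, whp $\|\Pi u_A\|=o(1)$ for all $A$.

Given the data, let $O$ be a Haar orthogonal map of $V$, extended by the identity. Then $O\tilde Z$ has the same law as $\tilde Z$. Indeed, given the rows outside $\mathcal R$, the matrix $\tilde Z_{\mathcal R}-\varphi(\Sigma\alpha)^T/\nu^2$ has i.i.d. centered Gaussian rows and is independent of $\varphi$, and $O$ fixes $\varphi$. (When $\nu=0$, omit the subtracted term.) This replacement turns $\tilde Y$ into $O\tilde YO^T$. By $(*)$, it leaves $\mathcal Q$ unchanged.

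For $B\subset\mathcal I$, let $h_B$ be the projection of $\tilde Yu_B$ on $V$. Let $\mathcal E$ be the event that $\|\Pi u_A\|=o(1)$ and that $\mathcal Q$ contains at least $N/\log N$ groups $B$ of size $b(t)$ such that
$$u_B^T\tilde Yu_B\le(j(t)+\eta)w,\qquad\|\Pi\tilde Yu_B\|\le\sqrt w,$$
and whose vectors $h_B$ are nearly orthogonal in $V$. All these conditions are invariant under $O$. On $\mathcal E$, take the first such family in a fixed order. For its members,
$$u_B^TO\tilde YO^Tu_A=(1+o(1))\langle h_B,\zeta\rangle+O(\sqrt w),$$
where $\zeta$ is uniform on the unit sphere of $V$. By Lemma 2, the probability that $\mathcal E$ holds and no member has $u_B^T\tilde Yu_A\ge(1-\eta)w$ is negligible. This remains true after a union bound over the $O(N^3)$ sets $A$.

*Step 3: conclusion.* Whp, $\mathcal E$ holds for every $A\in\mathcal P_k(t)$ with $a\le3$. This follows from Lemma 5, (9), Lemma 1 i)–ii), and the bound
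$$\sum_{B\in\mathcal Q}\|\Pi\tilde Yu_B\|^2\le2\|\tilde Y\|^2=O(N).$$
So some $B\in\mathcal P_k(t)\setminus\{A\}$ of size $b(t)$ has $g_B\le j(t)+2\eta$ and $W_{AB}\ge1-2\eta$. Inequality (7) gives the claim at height $t$, up to $O(\eta)$.

Apply this on a finite grid in $[-4,1)$ that avoids $-1$ and $0$. A node alive at a general height $t$ is a union of groups at the preceding grid point. The claim follows from (8), because $2/\sqrt{ab}$ decreases in $a$ and $b$, the function $b(\cdot)$ is nondecreasing, and $\psi$ is continuous. ∎

**Lemma 7.** *Fix $a_1$. Whp, for every $t\le t_*$ and every node $A$ of size $a\le a_1$ alive at $t$,*
$$\frac{\omega_A(t)}a\ge\begin{cases}1/4,&a=1,\\-0.3,&a=2,\\-0.41,&a\ge3.\end{cases}$$

*Proof.* Write $\rho=\omega_A(t)/a$. We first obtain a bound by averaging.

Let $\Phi(t)$ be the total margin of $\mathcal P_k(t)$. By (8), it is continuous, with slope $-|\mathcal P_k(t)|$. By Lemma 5 and (6), $\Phi(-3)=(3+o(1))n_k$. Integrating the slope with Lemma 5 gives $\Phi(t)/n_k=\psi(t)+o(1)$ uniformly on $[-3,1]$. Beyond $1$, the function $\Phi$ keeps decreasing.

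Sum (7) over $B\ne A$. The right side becomes $2\sum_{i\in A,\,j\in\mathcal C_k\setminus A}T_{ij}$. This is $o(N)$, because each row of $Y$ has norm $O(\sqrt N)$. Hence, for $-3\le t\le t_*$,
$$\rho\ge-\psi(\min\{t,1\})-o(1).\tag{10}$$

We also use the following consequence of (8). The quantity $\rho+t/q$ is nondecreasing during the life of a node of size at least $q$. At the birth of a node, it is a convex combination of the values of the two children. Thus a lower bound for it passes from nodes of size less than $q$ to all their ancestors.

*Singletons.* For $t\le-1$, (6) and Lemma 6 give $\rho\ge\max\{-\sqrt2-t,\ 2+t\}-o(1)$. For $-1<t\le1$, Lemma 6 gives $\rho\ge\sqrt2-1-o(1)$. At $t=1$ it gives $\rho\ge3/4-o(1)$, which contradicts (6), so no singleton survives to height $1$.

Combine the two bounds for $t\le-1$ with weights $(1/2,1/2)$, and then with weights $(3/4,1/4)$. We find that singletons always satisfy
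$$\rho\ge1/4,\qquad\rho+t/2\ge-0.561.$$
Taking $q=2$ extends the second inequality to all nodes.

*Nodes of size at most three.* At height $-1$, Lemma 6 gives $\rho\ge2/\sqrt3-1-o(1)>0.15$. Propagate this with $q=2$, using $\rho\ge1/4$ for singletons. On $[-1/2,1]$, apply Lemma 6 directly. We obtain
$$\rho\ge\begin{cases}-0.561-t/2,&t\le-1,\\0.15-(t+1)/2,&-1\le t\le-1/2,\\0,&-1/2\le t\le1.\end{cases}$$
So these nodes satisfy $\rho\ge-0.1$ and $\rho+t/4\ge-0.311$ for $t\le1$.

*All nodes.* Taking $q=4$ gives $\rho\ge-0.311-t/4$ for every node and every $t\le1$. This suffices for $t\le0$. For $0\le t\le1$, averaging it with (10) gives $\rho\ge-0.4055-o(1)$. For $t\ge1$, (10) gives $\rho\ge-1/4-o(1)$, which also completes the case $a=2$. ∎

#### 3.2.3 Merges between clusters

The next lemma says that selecting nodes inside two clusters does not create extra large entries between them. Its central estimate is similar in spirit to the results on inner products between large sets of Chakrabarti and Regev (2012) and Liu et al. (2022). We give a direct proof.

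**Lemma 8.** *Fix $k\ne l$ and $a_1$.*

i) *Whp, $|u_A^TYu_B|\le C(a_1)w$ for all $A\subset\mathcal C_k$ with $a\le a_1$ and all nodes $B$ of $\mathcal C_l$, of any size.*

ii) *Let $\mathcal A$ and $\mathcal B$ be families of subsets of $\mathcal C_k$ and $\mathcal C_l$, respectively, of size at most $a_1$. Suppose each family is determined by the corresponding diagonal block of $T$, and that whp $|\mathcal A|\le N^\alpha$ and $|\mathcal B|\le N^\beta$, with fixed $\alpha,\beta\ge0$. For fixed $x,\eta>0$, whp at most $N^{\alpha+\beta-x^2+\eta}$ pairs $(A,B)\in\mathcal A\times\mathcal B$ have $W_{AB}\ge x$.*

*Proof.* Let $V_k$ be the space of vectors supported on $\mathcal C_k$ with zero sum. Let $O$ fix the cluster indicators and act on the spaces $V_k$ by independent Haar maps $O_k$. We may realize $Z$ as $OZ^\circ$, where $Z^\circ$ has the law of $Z$ and is independent of $O$. Then $Y=OY^\circ O^T$, while $\bar X$ and $X^TX$ do not depend on $O$.

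By (1), given $Z^\circ$, the block of $T$ on $\mathcal C_k$ depends only on $O_k$. The separate dendrograms are therefore conditionally independent. Condition on a $Z^\circ$ for which (2) and Lemma 1 ii) hold.

For $A\subset\mathcal C_k$ of bounded size, $O^Tu_A$ is within $O(N^{-1/2})$ of a uniform unit vector $\zeta_A\in V_k$. Given also $O_l$, the variable $u_A^TYu_B$ is thus sub-Gaussian with bounded mean and scale. There are $O(N^{a_1+1})$ pairs in i), which proves that part.

For ii), let $\Gamma:V_l\to V_k$ be the compression of $Y^\circ$. Then
$$\|\Gamma\|\le C\sqrt N,\qquad\operatorname{tr}\Gamma^T\Gamma\le(1+o(1))n_kn_l,\qquad u_A^TYu_B=\zeta_A^T\Gamma\zeta_B+O(1).$$
Let $\sigma_k,\sigma_l$ be the uniform laws on the two unit spheres. Let $\pi_k,\pi_l$ be probability measures whose densities with respect to them are at most $N^{C_0}$. We claim that
$$(\pi_k\otimes\pi_l)\{(u,v):u^T\Gamma v\ge xw\}\le N^{-x^2+o(1)}.\tag{11}$$

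Put $f(u)=\int e^{xw\,u^T\Gamma v}\,d\pi_l(v)$. Fix an integer $q$, and let $y_1,\dots,y_q$ be independent with law $\pi_l$. The standard bound for the Laplace transform on a sphere gives
$$\int f^q\,d\sigma_k\le\mathbb E\exp\Big(\frac{x^2w^2\|\Gamma(y_1+\dots+y_q)\|^2}{2(n_k-1)}\Big).$$
The squared norm is always at most $Cq^2N$. By (F2), it is at most $(q+o(1))n_k$ outside an event that is negligible under $\sigma_l^{\otimes q}$, and hence also under $\pi_l^{\otimes q}$. Thus $\int f^q\,d\sigma_k\le N^{qx^2+o(1)}$, and
$$\int f\,d\pi_k\le\Big(N^{C_0}\int f^q\,d\sigma_k\Big)^{1/q}\le N^{x^2+C_0/q+o(1)}.$$
Markov's inequality multiplies this by $e^{-x^2w^2}=N^{-2x^2}$. Since $q$ is arbitrary, (11) follows.

Replace $\mathcal A$ or $\mathcal B$ by the empty family whenever it exceeds its stated size. The measure $\sigma_k+\mathbb E\sum_{A\in\mathcal A}\delta_{\zeta_A}$, where $\delta_\zeta$ is a point mass, has total mass between $1$ and $1+N^\alpha$. Its density is at most $N^{a_1+1}$. The analogous statements hold for $\mathcal B$.

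Apply (11) to the normalizations of these two measures. By conditional independence, the expected number of pairs with $\zeta_A^T\Gamma\zeta_B\ge(x-o(1))w$ is at most $N^{\alpha+\beta-x^2+o(1)}$. Markov's inequality gives ii). ∎

**Proof of Theorem 1 a).** Suppose that the clustering is not perfect. Then one of the first $N-K$ merges joins objects from different clusters. Let the first such merge join $A\subset\mathcal C_k$ and $B\subset\mathcal C_l$ at height $t$, with $a\le b$. Until then, the algorithm interleaves the merges of the separate dendrograms. So $A$ and $B$ are nodes alive at $t$.

*The size $a$ and the height $t$ are bounded.* By Lemma 1 i), the part of (5) not involving $\kappa_{kl}$ has absolute value at most
$$C\sqrt{\min(a,b)}+o(\kappa)\min(a,b),$$
uniformly over all pairs of sets. Hence $t\ge\kappa a/2-C\sqrt a-o(\kappa a)$.

If $A\ne\mathcal C_k$, comparison with merging $A$ and another group of $\mathcal C_k$ gives $t\le C\sqrt a+o(\kappa a)$. If $A=\mathcal C_k$, then $a\asymp N$. Some cluster still contains two groups, and comparison with their merge gives the same bound.

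Therefore $\kappa\sqrt a\le C$. This settles any subsequence on which $\kappa\to\infty$. We may now assume that $\kappa$ is bounded, $a\le a_0$ and $t\le t_*$, for constants $a_0$ and $t_*\ge2$. By (5),
$$\kappa_{kl}=\frac{2W_{AB}}{\sqrt{ab}}-\frac{\omega_A(t)}a-\frac{\omega_B(t)}b.\tag{12}$$

*The size $b$ is bounded.* By Lemma 8 i), (6) and Lemma 7, the right side of (12) is at most $0.41+C/\sqrt b+o(1)$. Since $\kappa_{kl}>\kappa_*$, we have $b\le a_1$ for a constant $a_1$.

*Bounded sizes.* Let $\chi(z)=\min\{1,\max\{z,0\}\}$. For $x$ on a finite grid in $[0,1]$, Lemma 4 bounds the number of nodes of size at most $a_1$ with $\chi(\omega^*)\le x$ by $N^{x^2+o(1)}$. (For $x=1$ the bound is trivial.) Apply Lemma 8 ii) to each pair of such families. Since $\omega^*\le\omega(t)$, refining the grid gives, for any fixed $\eta>0$,
$$W_{AB}\le\sqrt{x^2+y^2}+\eta,\qquad x=\chi(\omega_A(t)),\quad y=\chi(\omega_B(t)).$$
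By (12), it now suffices to prove that
$$D:=\frac{2\sqrt{x^2+y^2}}{\sqrt{ab}}-\frac{\omega_A(t)}a-\frac{\omega_B(t)}b\le\kappa_*.$$
We do this without using $a\le b$, so that $A$ and $B$ play symmetric roles.

If both margins are negative, Lemma 7 gives $D\le0.82$.

If only $\omega_A(t)$ is negative, then $a\ge2$ and $x=0$. Since $2/\sqrt{ab}-1/b\le1/a$,
$$D\le\frac1a-\frac{\omega_A(t)}a\le\max\Big\{\frac12+0.3,\ \frac13+0.41\Big\}=0.8.$$

If both margins are nonnegative, then $D$ is at most the convex function
$$\frac{2\sqrt{x^2+y^2}}{\sqrt{ab}}-\frac xa-\frac yb$$
on $[x_0,1]\times[y_0,1]$. Here $x_0=1/4$ if $a=1$ and $x_0=0$ otherwise, and $y_0$ is defined likewise. It suffices to check the corners.

- At $(x_0,y_0)$, the value is at most $\sqrt2/2$.
- At $(x_0,1)$, maximizing over $b$ gives at most $(1+x_0^2-x_0)/a\le13/16$. The corner $(1,y_0)$ is symmetric.
- At $(1,1)$, the value is at most $(2\sqrt2-2)/\sqrt{ab}\le\kappa_*$.

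Thus $\kappa\le\kappa_*+2\eta$, which contradicts the assumption when $\eta$ is small. ∎

**Proof of Theorem 1 b).** Choose $k\ne l$ with $\kappa_{kl}=\kappa$. Choose $\eta\in(0,0.1)$ such that eventually $\kappa/2<\sqrt2-1-3\eta$, and put $t_0=-1-\eta$. Call an object *extreme* if $|g_i|>\eta/2$. Call it *bad* if it is extreme, or if it is merged below height $t_0$ in the dendrogram of its own cluster.

We first show that whp there are at most $N^{1-c}$ bad objects, for some $c>0$. Lemma 1 iii) gives a bound of this form for the extreme objects.

Every nonsingleton group of $\mathcal P_k(t_0)$ contains a merge of two singletons $i,j$. Either one of them is extreme, or $T_{ij}\ge1+\eta/2$. So Lemma 1 iii) gives a bound of the same form for the number of these groups.

Suppose such a group $B$ contains $q$ extreme objects. Its $b-1$ merges have heights below $-1$, so
$$C\sqrt b+o(b)\ge g_B\ge\sum_{i\in B}g_i+(b-1)\ge(1-\eta/2)b-2q-1 .$$
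Hence $b\le C(1+q)$. Summing over the groups proves the bound on bad objects.

Now let $x=\sqrt2-\eta$. By Lemma 3 ii), at least $N^{2-x^2-o(1)}$ pairs in $\mathcal C_k\times\mathcal C_l$ have $T_{ij}\ge x$. By Lemma 8 ii), at most $N^{2-c-x^2+o(1)}$ of them contain a bad object. So whp some such pair $(i,j)$ has no bad object. Its cost satisfies
$$t(\{i\},\{j\})\le\eta/2-x+\kappa/2<t_0.\tag{13}$$

If the clustering were perfect, its merges would be those of the separate dendrograms. The first merge involving $i$ or $j$ would then have height at least $t_0$. But the cheaper merge of $i$ with $j$ would be available at that step, a contradiction. ∎

**Example 2.** Terada (2013) proves consistency for hierarchical methods by showing that every within-cluster dissimilarity is smaller than every between-cluster dissimilarity. Suppose that $\Delta/\sqrt{\log N}$ tends to a limit in $(4-2\sqrt2,\,4)$.

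The construction leading to the first inequality of (13) only needs $\kappa$ to be bounded. Since $\kappa/2$ has a limit below $\sqrt2$, it gives a between-cluster pair whose cost is negative and bounded away from zero. A fixed within-cluster pair has cost $o_{\mathbb P}(1)$. The separation property therefore fails whp throughout this range, although Ward's method is perfect whp.

## 4. Conclusion

Under conditions (a)–(c), for Gaussian clusters with a common covariance matrix, Ward's method has the sharp threshold $(4-2\sqrt2)\sqrt{\log N}$ for perfect clustering. The same constant governs Euclidean distances and inner product distance vectors, and also higher powers under (d). Only the separation index changes. Distance vectors thus give a gain that is polynomial in the sample size even when all variances are equal. This gain cannot be seen when the sample size is fixed.

We have not treated unequal covariance matrices, the version of distance vector clustering built from the distance matrix, or a growing number of clusters. The results are asymptotic, and we do not bound the error in the constant for moderate $N$.
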